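# Removing systematic errors exactly with finitely many noisy siblings

Claude

*Autonomous unpublished manuscript*

**Abstract.** We show that systematic errors in a time series can be removed exactly using a fixed number of noisy half-siblings, often just one. A single record of any duration suffices, and the instrument need not be known. The method, which we call *covariation regression*, uses the local covariances of the measurements as predictors. We give necessary and sufficient conditions for exact recovery. For sampled data, we give an estimator whose error exponent is arbitrarily close to the best one attainable with a known instrument.

## 1 Introduction

This paper determines when a signal can be freed exactly from a confounder that is visible only through other noisy measurements. We start from the functional causal model of Schölkopf et al. (2015),

$$Y=Q+f(N),\qquad X=R+g(N).$$

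The target $Y$ and its half-siblings $X$ are observed. The signals $Q,R$ and the state $N$ of the instrument are not.

Half-sibling regression estimates $Q-E[Q]$ by $Y-E[Y|X]$, with mean squared error $E[\mathrm{Var}[f(N)|X]]$. Schölkopf et al. show that this error disappears in two limits: when $R$ vanishes, and when the number of siblings tends to infinity. They leave identifiability for time series open. They also point out that time can act as a common cause of $Q$, $R$ and $N$, in which case the regression removes part of the signal.

With finitely many noisy siblings, some error may seem unavoidable. In linear models it is, and the phenomenon is known as factor score indeterminacy (Guttman, 1955). We show that it is exceptional when $N$ jitters in continuous time. Let $k$ be the dimension of $N$.

- With $2k$ or more siblings in general position, the signals can be recovered exactly, except along directions in which the image of $(f,g)$ is a cylinder. Along these directions, even knowing the model need not help (Theorem 2).
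- If $N$ is a diffusion, there is a necessary and sufficient condition for any number of siblings. It holds generically with **one** sibling, for every $k$ (Theorem 3).
- From $n$ samples, a sequence of linear programs achieves error $n^{-1/4+\epsilon}$, or $n^{-1/8+\epsilon}$ under white measurement noise. The exponents $1/4$ and $1/8$ cannot be exceeded even when the model is known (Theorem 7 and Proposition 8).

We assume neither stationarity nor a model for the signals, and time may confound all variables. Throughout, "smooth" means $C^\infty$, "analytic" means real analytic, and equalities between processes hold almost surely. We use standard stochastic calculus as in Protter (2005).

Section 2 develops the method, Section 3 discusses examples, and Section 4 concludes.

## 2 Covariation Regression

Write $Z=(Y,X)$, $S=(Q,R)$ and $\Phi=(f,g)$, so that

$$Z_t=S_t+\Phi(N_t)\in\mathbb R^d,\qquad 0\le t\le 1. \tag{1}$$

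The unit of time is arbitrary. The response $\Phi:\mathbb R^k\to\mathbb R^d$ is smooth and unknown, with Jacobian $\Phi'$. We denote by $[\cdot,\cdot]$ the continuous part of the quadratic covariation, and we assume the following.

**(A1)** $N$ is a continuous Itô process with $d[N,N]_t=a_t\,dt$, where $a_t$ is positive definite.

**(A2)** $S$ is a semimartingale with $[S,N]=0$ and $[S^i,S^j]=0$ for $i\ne j$.

Independent semimartingales satisfy (A2). The assumption survives the addition of any adapted processes of finite variation. The signals may therefore share trends, periods and jumps, and the drifts of $S$ and $N$ may depend on one another.

A constant can always be moved from $Q$ to $f$. Our goal is therefore $Q-Q_0$.

Put $A_t=\Phi'(N_t)\,a_t\,\Phi'(N_t)^\top$. By (A2), for $i\neq j$ and smooth $u$,

$$d[Z^i,Z^j]_t=A^{ij}_t\,dt,\qquad [Z,u(N)]=[\Phi(N),u(N)]. \tag{2}$$

The signals do not appear on the right-hand sides.

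To see how this helps, let $N$ be a scalar Brownian motion and take one sibling. Then $\tau_t:=d[X,Y]_t/dt=(f'g')(N_t)$ is a new sibling that has no signal of its own. If $(f'g')'$ has no zeros, the chain rule for the Stratonovich integral gives

$$Q_t-Q_0=Y_t-Y_0-\int_0^t\frac{d[Y,\tau]}{d[\tau,\tau]}\circ d\tau .$$

Thus we regress the increments of $Y$ on those of $\tau$ and subtract the fit. The formula uses only the observed path.

Earlier results on exact separation of nonlinear mixtures assume that the measurements determine the sources (Singer & Coifman, 2008; Yair & Talmon, 2017; Schell & Oberhauser, 2023). In (1) there are $d+k$ sources and only $d$ measurements. When all views are noisy, recovery of the latent variables has been obtained as the noise vanishes or the number of views grows (Aït-Sahalia & Xiu, 2017; Gresele et al., 2019; Feng, 2023). Shankar et al. (2019) allow an observed common cause of the signals, but their error still contains a conditional variance.

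Several of our tools are borrowed. In filtering with a known model, quadratic variation is known to give a noise-free observation of the state (Crisan et al., 2009). Barucci et al. (2003) iterate covariations to obtain derivatives of an unknown volatility. Step 1 in the proof of Theorem 2 is the argument of Anderson & Rubin (1956). To our knowledge, the exact separation results, their converses and the rate for an unknown instrument are new.

**Definition 1.** Fix $d$ and a class of models. A process is *observable* if it equals one and the same Borel function of the path $Z$ in every model of the class. It is *recoverable* if a fixed sequence of observable processes converges to it, uniformly in probability, in every model.

A recoverable process is almost surely a function of $Z$. Two models of the class with the same law of $Z$ yield the same function.

Karandikar (1995) constructs a single map on pairs of càdlàg paths that returns $\int H_-\,dU$ for every semimartingale $U$ and every adapted càdlàg $H$. Hence stochastic integrals and covariations of observable processes are observable. Their time derivatives, when they exist, can be computed at almost every $t$. A right-continuous process known at almost every $t$ is obtained on $[0,1)$ by local averaging. We use these facts without further comment.

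**Lemma 1.** *If $u:\mathbb R^k\to\mathbb R$ is analytic and not identically zero, then $u(N_t)\neq0$ for almost every $t$.*

**Proof.** The occupation times formula gives $\int 1\{U=0\}\,d[U,U]=0$ for $U=u(N)$. Since $a_t$ is positive definite, $\nabla u(N_t)=0$ at almost every $t$ with $u(N_t)=0$. The same holds for each partial derivative of $u$. So at almost every such $t$ all derivatives of $u$ vanish at $N_t$, which is impossible. ∎

### 2.1 Arbitrary Noise Dynamics

We first leave $a_t$ unrestricted. A $d\times k$ matrix has the *row deletion property* if, after any one row is removed, it still contains two disjoint sets of $k$ linearly independent rows. Generic matrices have this property once $d\ge 2k+1$.

Let $\mathcal C$ be the class of models in which $\Phi$ is an analytic immersion and $\Phi'(\nu)$ has the row deletion property for at least one $\nu$. The dimension $k$ is not given.

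**Definition 2.** Let $T_\nu$ be the range of $\Phi'(\nu)$, and let $P(\nu)$ be the orthogonal projection onto it. The *flat directions* are the elements of $L=\bigcap_\nu T_\nu$.

The image of $\Phi$ is locally a cylinder along $L$. If $\Phi$ is linear, $L$ is its whole range. If $k=1$, then $L=\{0\}$ unless the image lies in a straight line.

**Theorem 2.** *Let $\Pi$ be the orthogonal projection onto $L^\perp$.*

*(a) The process $\Pi(S-S_0)$ is recoverable in $\mathcal C$. In particular, $Q-Q_0$ is recoverable among the models in which every flat direction has first coordinate zero.*

*(b) Suppose some flat direction has a nonzero first coordinate. Then there is a model with the same $\Phi$, and with $N,S^1,\dots,S^d$ independent, in which $Q_1-Q_0$ is not a function of $Z$.*

**Proof.** *Step 1: the tangent space is observable.* Apply Lemma 1 to a product of minors of $\Phi'$. It shows that $\Phi'(N_t)$ has the row deletion property for almost every $t$.

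At such a time, for each $i$ there are disjoint index sets $I,J$ of size $k$, not containing $i$, for which $A_t^{IJ}$ is invertible. Since $A_t$ has rank $k$, the number $k$ is the largest size of an invertible submatrix with disjoint row and column sets. Moreover, for any such $I,J$ the Schur complement vanishes:

$$A_t^{ii}=A_t^{iJ}\,(A_t^{IJ})^{-1}A_t^{Ii}. \tag{3}$$

The right-hand side involves only off-diagonal entries, which (2) provides. So $A_t$ is known for almost every $t$. Its range is $T_{N_t}$, and therefore $P(N_t)=A_tA_t^+$ is observable. Here $+$ denotes the pseudoinverse.

*Step 2: observable functions can be differentiated.* For smooth $u$, define the tangential gradient $Du=\Phi'(\Phi'^\top\Phi')^{-1}\nabla u$. It lies in the tangent space and satisfies $\Phi'^\top Du=\nabla u$. By (2), $d[Z,u(N)]_t=A_t\,Du(N_t)\,dt$, so

$$Du(N_t)=A_t^+\,\frac{d}{dt}[Z,u(N)]_t. \tag{4}$$

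Let $\mathcal U$ consist of the entries of $P$ and their iterated derivatives under $D_1,\dots,D_d$. By induction, $u(N)$ is observable for every $u\in\mathcal U$.

*Step 3: observable integrals of the error.* Let $w^1,w^2,\dots$ enumerate the columns of $\mathrm{Id}-P$ and the fields $Du$ with $u\in\mathcal U$. By the chain rule, $\int_0^t w^j(N)^\top\circ d\Phi(N)$ equals $0$ in the first case and $u(N_t)-u(N_0)$ in the second.

By (2), the corresponding Itô integral differs from this by $\frac12\sum_i[w^j_i(N),Z^i]$. Hence each

$$H^j:=\int w^j(N)^\top d\Phi(N)$$

is observable.

*Step 4: at every point $\nu$, the vectors $w^j(\nu)$ span $L^\perp$.* Near $\nu$, use $k$ components of $\Phi$ as coordinates $x$. After reordering components, $\Phi=(x,\phi(x))$ with $\phi$ analytic.

The matrices $P$ and $\phi'$ are rational functions of each other. The operators $D_i$ and $\partial_{x_j}$ are linear combinations of each other, with coefficients rational in $\phi'$. By induction, each $u\in\mathcal U$ is a smooth function of finitely many $\partial^\alpha\phi$ with $|\alpha|\ge1$. Likewise, each such $\partial^\alpha\phi$ is a smooth function of finitely many members of $\mathcal U$.

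A vector $v=(v',v'')$ is orthogonal to the columns of $\mathrm{Id}-P(\nu)$ exactly when it is tangent at $\nu$, that is, when $\partial_{v'}\phi=v''$ there. In that case $v^\top Du=\partial_{v'}u$ at $\nu$. So $v$ is orthogonal to all $w^j(\nu)$ if and only if, at $\nu$,

$$\partial_{v'}\phi=v''\quad\text{and}\quad\partial^\alpha\partial_{v'}\phi=0\ \text{ for all }|\alpha|\ge1 .$$

By analyticity, this says that $\partial_{v'}\phi\equiv v''$ near $\nu$. Equivalently, the analytic map $(\mathrm{Id}-P)v$ vanishes near $\nu$, and hence everywhere. This means $v\in L$.

*Step 5: assembling the integrals.* Put $G_m=\sum_{j\le m}w^j(w^j)^\top$ and $\Pi_m=(G_m+\mathrm{Id}/m)^{-1}G_m$. At each point, $G_m$ increases with $m$ and eventually has range $L^\perp$. Thus $\Pi_m\to\Pi$ pointwise, with $\|\Pi_m\|\le1$. Dominated convergence for stochastic integrals gives

$$\sum_{j\le m}\int\big((G_m+\mathrm{Id}/m)^{-1}w^j\big)(N)\,dH^j=\int\Pi_m(N)\,d\Phi(N)\ \longrightarrow\ \Pi\big(\Phi(N)-\Phi(N_0)\big).$$

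The left-hand side is observable, and so is $\Pi=\lim_m\Pi_m(N_0)$. Subtracting from $\Pi(Z-Z_0)$ proves (a).

*Part (b).* Let $w\in L$ with $w_1\ne0$. The vector field $V=(\Phi')^+w$ has no zeros and satisfies $\Phi'V=w$. Take a chart that straightens $V$. Compose it with a diffeomorphism of $\mathbb R^k$ onto a small ball that is the identity near $0$. This gives a local diffeomorphism $\psi:\mathbb R^k\to\mathbb R^k$ and an $\epsilon>0$ such that

$$\Phi(\psi(x+se_1))=\Phi(\psi(x))+sw\qquad\text{for }|x|,|s|\le\epsilon .$$

Let $(W,S)$ be a standard Brownian motion in $\mathbb R^{k+d}$, and put $N=\psi(W)$. By the Cameron–Martin theorem, the shift

$$(W_t,S_t)\mapsto(W_t+\epsilon te_1,\ S_t-\epsilon tw)$$

preserves null sets. So an identity $Q_1-Q_0=\Psi(Z)$ would also hold after the shift. But on the event $\{\sup_t|W_t|\le\epsilon\}$, which has positive probability, the shift fixes $Z$ and changes $Q_1-Q_0$. ∎

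Part (b) applies even to an observer who knows $\Phi$ and the laws of all processes. So, in $\mathcal C$, an instrument that always permits exact recovery when the model is known also permits it when the model is unknown.

### 2.2 A Single Sibling

The $2k$ siblings were needed to eliminate the unknown $a_t$. If $a_t$ is a function of the state, the off-diagonal entries of $A_t$ are already functions of $N_t$, and fewer siblings suffice.

Let $d\ge2$. Assume that $a_t=a(N_t)$, where $a$ is positive definite everywhere, and that $a$ and $\Phi$ are analytic. The drift of $N$ remains arbitrary, and we impose no rank condition on $\Phi$.

Put $\Gamma(u,v)=\nabla u^\top a\,\nabla v$. Let $\mathcal V$ be the smallest family of functions that contains $\Gamma(\Phi_i,\Phi_j)$ for $i\neq j$ and is closed under $u\mapsto\Gamma(u,\Phi_i)$ and $(u,v)\mapsto\Gamma(u,v)$. Consider the condition

$$\nabla f(\nu)\in\operatorname{span}\{\nabla u(\nu):u\in\mathcal V\}\quad\text{for all }\nu\text{ in some nonempty open set.}\tag{H}$$

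**Theorem 3.**

*(a) The process $Q-Q_0$ is recoverable in the class of all such models that satisfy (H), with $k$, $a$ and $\Phi$ unknown.*

*(b) If $(a,\Phi)$ violates (H), there is a model with this $a$ and $\Phi$ in which $Q-Q_0$ is not a function of $Z$.*

*(c) Fix any $k$, any $a$, and one sibling response $g_1$ with $\nabla g_1(\nu_0)\ne0$. Then (H) holds unless the derivatives of $f$ at $\nu_0$ up to order $k+1$ satisfy a certain nontrivial polynomial equation.*

**Proof.** (a) By (2) and induction, $u(N)$ is observable for each $u\in\mathcal V$, where we index $\mathcal V$ by formal expressions. For a finite list $\mathcal B$ from $\mathcal V$, let $G=\det\Gamma(\mathcal B,\mathcal B)\ge0$ be its Gram determinant, with $G=1$ for the empty list.

By Lemma 1, the path reveals whether $G$ vanishes identically. Choose the first list of maximal length $r\le k$ for which it does not. On the dense open set $\{G>0\}$, the gradients of $\mathcal B$ span those of $\mathcal V$.

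By (H) and Cramer's rule,

$$G\,\nabla f=\sum_{u\in\mathcal B}\lambda_u\nabla u,\qquad \lambda=\operatorname{adj}\big(\Gamma(\mathcal B,\mathcal B)\big)\,\Gamma(\mathcal B,f).$$

This holds on an open set, and hence everywhere by analyticity. The processes $G(N)$ and $\lambda(N)$ are observable, and therefore so is

$$\int G(N)\,df(N)=\sum_{u\in\mathcal B}\int\lambda_u(N)\circ du(N)-\tfrac12[G(N),Y].$$

Integrate $(G(N)+1/m)^{-1}$ against this process and let $m\to\infty$. The limit is $\int1\{G(N)>0\}\,df(N)$. Since $f(N)$ is an Itô process, Lemma 1 shows that this equals $f(N)-f(N_0)$.

(b) Choose $\mathcal B$ as above. Since (H) fails, there is a point at which $G>0$ and $\nabla f$ is not in the span of the gradients of $\mathcal B$. On a small box around it, choose coordinates $(x,y)\in\mathbb R^r\times\mathbb R^{k-r}$ with $x=\mathcal B$ and $y_1=f$. On this box, every member of $\mathcal V$ depends on $x$ alone.

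Form the matrix of all $\Gamma$-products of the $d+k$ functions $(\Phi,x,y)$. Replace its first $d$ diagonal entries by a constant that exceeds them throughout the box. The result is positive definite, and its upper left block of size $d+r$ depends on $x$ alone. The same is then true of the first $d+r$ rows of its lower triangular Cholesky factor $\Sigma$.

Start at the center of the box and solve

$$d(Z,x,y)=\Sigma(x,y)\,dW$$

until $(x,y)$ leaves the box. Let $N$ be the point with coordinates $(x,y)$, and put $S=Z-\Phi(N)$. By construction, $d[N,N]=a(N)\,dt$, $[S,N]=0$, and $[S,S]$ is diagonal. After the exit, freeze $S$ and continue $N$ as a diffusion with matrix $a$ and drift $-(\operatorname{tr}a(\nu))\,\nu$, which prevents explosion. This defines a model satisfying (A1) and (A2).

Run two copies that share the first $d+r$ coordinates of $W$ and are otherwise independent. Each stays in the box throughout $[0,1]$ with positive probability, because $\Sigma$ is nondegenerate. The copies are conditionally i.i.d., so with positive probability both stay.

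On that event they have the same $(Z,x)$, by pathwise uniqueness. However, the difference of their $y_1$ coordinates has positive quadratic variation, so they have different $Q-Q_0$. Since the copies have the same law, $Q-Q_0$ is not a function of $Z$.

(c) Let $V$ be the vector field $\Gamma(\cdot,g_1)$, which is nonzero at $\nu_0$. The functions $Vf,\dots,V^kf$ belong to $\mathcal V$. If their gradients are independent at $\nu_0$, then (H) holds.

The determinant of these gradients is a polynomial in the stated derivatives of $f$. To see that it is nontrivial, take coordinates centered at $\nu_0$ with $V=\partial_1$, and put

$$f=x_1^{k+1}+\sum_{j=1}^{k-1}x_1^j\,x_{j+1}.$$

The gradients at $0$ are then nonzero multiples of $e_2,\dots,e_k,e_1$. ∎

For $k=1$, one sibling and nonconstant $f$, condition (H) says exactly that $af'g'$ is not constant. Note that the signals constructed in (b) satisfy (A2) but need not be independent of $N$.

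### 2.3 Non-Additive Errors

Schölkopf et al. assume additivity because $N$ could otherwise switch among arbitrarily many mechanisms. For the target, additivity can be replaced by analyticity in $N$. We then recover what the instrument would have recorded had it stayed in its initial state.

**Proposition 4.** *Assume (A1) and (A2). Suppose the siblings $X=R+g(N)$ by themselves form a model in $\mathcal C$ with $L=\{0\}$. Let $Y_t=F(Q_t,N_t)$, where $F$ is smooth and each $F(q,\cdot)$ is analytic. Then, for $t<1$, the value $F(Q_t,N_0)$ can be computed from the observed path and the output of Theorem 2, without knowledge of $F$ or $g$.*

**Proof.** Define $A$, $T_\nu$, $P$ and $D$ from $g$. For smooth $u(q,\nu)$, assumption (A2) gives $d[X,u(Q,N)]=A\,Du(Q,N)\,dt$, where $D$ acts on $\nu$. As in (4), all iterated $D$-derivatives of $F(Q_t,\cdot)$ at $N_t$ are observable. So are the derivatives of $g$ of positive order at each $N_s$, since $D_ig_j=P_{ij}$. Theorem 2 supplies the increments of $g(N)$.

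For small $v\in T_\nu$, let $\nu^v$ be the image of $\nu$ under the time-one flow of the vector field $v^\top D$. The map $v\mapsto\nu^v$ is a local diffeomorphism. For analytic $u$,

$$u(\nu^v)=\sum_{m\ge0}\frac{(v^\top D)^mu(\nu)}{m!}.\tag{5}$$

For $s'$ near $s$, the vector $v$ with $N_s^v=N_{s'}$ is the unique small solution of

$$g(N_s^v)-g(N_s)=g(N_{s'})-g(N_s).$$

By (5), the left-hand side is a known power series in $v$. The right-hand side is known too. With this $v$, formula (5) carries $F(Q_t,\cdot)$ and all its iterated derivatives from $N_s$ to $N_{s'}$.

For fixed $t$, all the functions involved extend holomorphically to one complex neighborhood of the compact path. The admissible step size is therefore uniform. Along every sufficiently fine partition of $[0,t]$, finitely many steps lead from $N_t$ to $N_0$. ∎

If $F(\cdot,N_0)$ is injective, this recovers $Q$ up to a fixed invertible transformation. That ambiguity is unavoidable when $F$ is unknown.

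### 2.4 Sampled Data

We return to (1), with $\Phi$ merely smooth. Suppose that we observe only

$$\tilde Z_j=Z_{j/n}+\sigma\xi_j,\qquad j=1,\dots,n.$$

Here $n$ is a power of two, and the $\xi_j$ are independent standard Gaussian vectors, independent of everything else. The level $\sigma\in[0,1]$ is known and may depend on $n$. Let $\delta$ be the smallest power of $1/4$ with

$$\delta\ge\max(2/n,\ \sigma/\sqrt n),\qquad\text{and put } h=\sqrt\delta .$$

We make two further assumptions.

**(B1)** $S$, $N$ and $a$ are continuous Itô processes with bounded drift and diffusion coefficients. The eigenvalues of $a$ are bounded away from zero.

**(B2)** The Jacobian $g'$ has rank $k$ everywhere. There are an unknown smooth immersion $\tau:\mathbb R^k\to\mathbb R^\ell$ and a known bounded Borel map $\chi$ such that $\chi(c_t)=\tau(N_t)$, where $c_t$ is the off-diagonal part of $A_t$. For each $r$, the values of $c_t$ on $\{|N_t|\le r\}$ lie in a fixed compact set near which $\chi$ is smooth.

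The pair $(\tau,\chi)$ exists in the nondegenerate cases of Sections 2.1 and 2.2.

(i) Suppose that $k$ is known, row deletion holds everywhere, and $P$ is an immersion. For $k=1$, the last condition means nonzero curvature. Take $\tau=P$. The map $\chi$ fills in the diagonal by averaging (3) over $I,J$ with weights $\det(c^{IJ})^2$. It then returns the projection onto the $k$ leading eigenvectors.

(ii) Suppose that $a_t=a(N_t)$ and that $(\Gamma(\Phi_i,\Phi_j))_{i<j}$ is an immersion. Take $\chi=\arctan$ entrywise. This covers $k=1$ with one sibling if $g'$ and $(af'g')'$ have no zeros.

The estimator looks for a polynomial $p$ such that $Y-p(\tau(N))$ has no covariation with the siblings. This avoids estimating the repeated derivatives in (4).

For a dyadic interval $b=(s,t]$, let $\Delta_b$ be the mean of the samples in its right half minus the mean in its left half. Then

$$\Delta_b=\int_b w_b\,dZ+\bar\xi_b ,$$

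where $w_b$ is deterministic, $0\le w_b\le1$ and $\int w_b=|b|/2$. For $|b|\ge\delta$, the coordinates of $\bar\xi_b$ are independent centered Gaussians with variance $4\sigma^2/(n|b|)\le4|b|$. Put $\omega_b=\int w_b^2$, which lies between $|b|/4$ and $|b|/2$.

Let $t_j=jh$ and $B_j=(t_j,t_{j+1}]$. Summing over the dyadic intervals $b\subset B_j$ of length $\delta$, define

$$\hat c_j=\text{off-diagonal part of }\ \frac{\sum_b\Delta_b\Delta_b^\top}{\sum_b\omega_b},\qquad \hat\tau_j=\chi(\hat c_j).$$

At the two ends, set $\hat\tau_{-1}=\hat\tau_0$ and $\hat\tau_{1/h}=\hat\tau_{1/h-1}$. For a polynomial $p$ on $\mathbb R^\ell$, put

$$U_j(p)=h\,\hat c_j^{XY}-2\big(p(\hat\tau_{j+1})-p(\hat\tau_{j-1})\big)\Delta^X_{B_j}\ \in\mathbb R^{d-1}.$$

**Definition 3.** Fix $m\ge2$. Split $[0,1]$ into windows of dyadic length $\rho\asymp\delta^{1/(2m+4)}$. On a window $[t_i,t_{i'}]$, let $\hat p$ minimize

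$$\max_{i\le l<i'}\Big|\sum_{j=i}^{l}U_j(p)\Big|_\infty$$

over polynomials of degree at most $m$ with coefficients bounded by $\Lambda=\log(1/\delta)$. This is a linear program. Define $\hat f$ by $\hat f_0=0$ and

$$\hat f_{t_j}-\hat f_{t_i}=\hat p(\hat\tau_j)-\hat p(\hat\tau_i),\qquad i\le j\le i',$$

and keep it constant between grid points.

We first show that the sums approximate the intended covariations. The calculation is of the kind used for pre-averaging (Jacod et al., 2009) and for the leverage effect (Wang & Mykland, 2014), where the exponents $1/4$ and $1/8$ also occur.

**Lemma 5.** *Assume (B1) and (B2). For each monomial $\pi$ and each $\epsilon>0$, uniformly in $l$,*

$$
\begin{aligned}
\sum_{j<l}h\,\hat c_j^{XY}&=[X,f(N)]_{t_l}+O_P(h^{1/2}),\\
\sum_{j<l}2\big(\pi(\hat\tau_{j+1})-\pi(\hat\tau_{j-1})\big)\Delta^X_{B_j}&=[X,\pi(\tau(N))]_{t_l}+O_P(h^{1/2}),\\
\hat\tau_l&=\tau(N_{t_l})+O_P(h^{1/2-\epsilon}).
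\end{aligned}
$$

**Proof.** It suffices to work on $\Omega_r=\{\sup_t|N_t|\le r\}$ for fixed $r$. Cut off $\Phi$ and $\tau$ outside a larger ball, so that all their derivatives are bounded. This does not change the data on $\Omega_r$.

Let $E_s$ denote conditional expectation given everything up to time $s$, including the measurement errors. In this proof, $O(x)$ denotes a variable whose $L^\mu$ norm is at most $C_\mu x$ for every $\mu<\infty$.

The process $A$ is now an Itô process with bounded coefficients. So for $s<t$ we have $A_t-A_s=O((t-s)^{1/2})$ and $E_s[A_t-A_s]=O(t-s)$.

Let $b$ have length $\delta$ and left end $s$. Then $\Delta_b=O(\delta^{1/2})$. For $i\ne i'$, the Itô isometry and (2) give

$$E_s[\Delta_b^i\Delta_b^{i'}]=\omega_bA_s^{ii'}+O(\delta^{3/2}).$$

Thus $\hat c_j-c_{t_j}$ is the sum of three terms:

- an average of $h/\delta=1/h$ martingale differences of size $O(1)$;
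- an average of increments $c_s-c_{t_j}$ with $0\le s-t_j\le h$;
- a remainder $O(\delta^{1/2})=O(h)$.

Burkholder's inequality yields

$$\hat c_j-c_{t_j}=O(h^{1/2}),\qquad E_{t_j}[\hat c_j-c_{t_j}]=O(h).\tag{6}$$

The first claim follows by comparing the Riemann sum of $c$ with its integral.

Put $v=\pi\circ\tau$ and $e_j=\big(\pi(\hat\tau_j)-v(N_{t_j})\big)1\{|N_{t_j}|\le r\}$. The map $\pi\circ\chi$ is bounded, and it is smooth near the compact set in (B2). Its first-order Taylor expansion at $c_{t_j}$ therefore has a globally quadratic remainder. By (6),

$$e_j=O(h^{1/2}),\qquad E_{t_j}[e_j]=O(h).$$

A union bound with high moments gives the third claim.

In the second claim, the two extreme summands are $O(h^{1/2})$. On $\Omega_r$, the others equal

$$V_j=2\big(v(N_{t_{j+1}})-v(N_{t_j})+e_{j+1}+e_j'\big)\Delta^X_{B_j},\qquad e'_j=v(N_{t_j})-v(N_{t_{j-1}})-e_{j-1}.$$

Here $e'_j=O(h^{1/2})$ is known at time $t_j$. Also $\Delta_{B_j}=O(h^{1/2})$ and $E_{t_j}[\Delta_{B_j}]=O(h)$. Condition at time $t_{j+1}$ for the term containing $e_{j+1}$, and use the Itô isometry for the increment of $v(N)$. This gives

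$$V_j=O(h),\qquad E_{t_j}[V_j]=h\,g'(N_{t_j})\,a_{t_j}\nabla v(N_{t_j})+O(h^{3/2}).$$

The conditional means sum to $[X,v(N)]_{t_l}+O(h^{1/2})$, uniformly in $l$.

Since $V_j$ is known at time $t_{j+2}$, the centered terms are martingale differences along even $j$ and along odd $j$. By the inequalities of Burkholder and Doob, their partial sums are uniformly $O(h^{1/2})$. ∎

Next we show that a polynomial with small covariation must be almost constant along the path. This is a statement of the type introduced by Norris (1986). We need it for all polynomials simultaneously, and with a linear bound.

**Lemma 6.** *Let $x$ be a continuous Itô process on $[0,1]$ in $\mathbb R^k$, with $x_0=0$ and $d[x,x]/dt\ge\mathrm{Id}/C$. Let $\Theta$ be a continuous Itô process of $(d-1)\times k$ matrices. Suppose that $\Theta$ and the coefficients of both processes are bounded by $C$.*

*There is a random variable $K$, whose moments are bounded in terms of $C,m,k,d$, with the following property. On the event that $\Theta^\top\Theta\ge\mathrm{Id}/C$ throughout $[0,1]$, every polynomial $q$ of degree at most $m$ satisfies*

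$$\sup_t|q(x_t)-q(0)|\le K\sup_t\Big|\int_0^t\Theta_s\nabla q(x_s)\,ds\Big|.$$

**Proof.** Below, $K\ge1$ denotes a variable with bounded moments. It may change from line to line but never depends on the polynomial.

Let $u$ be a polynomial of degree at most $m$ with coefficients bounded by $m!$, and put $M(u)=\sup_t|u(x_t)|$. By Kolmogorov's criterion, the processes $u(x)$, $|\nabla u(x)|^2$ and $\Theta\nabla u(x)$ have supremum and $1/4$-Hölder constant at most $K$.

Let $\psi$ be any function with these two bounds, and put $e(\psi)=\sup_t|\int_0^t\psi|$. Averaging over an interval of length $\lambda\le1$ gives $\sup|\psi|\le2e(\psi)/\lambda+K\lambda^{1/4}$. Optimizing over $\lambda$ yields

$$\sup|\psi|\le K\,e(\psi)^{1/5}.\tag{7}$$

For two monomials in $x$, the realized covariation on the grid of mesh $\lambda$ differs from the covariation by $O(\lambda^{1/2})$ in every $L^\mu$. This follows from integration by parts and the Burkholder–Davis–Gundy inequality. Multiply these errors by $\lambda^{-1/4}$ and sum over dyadic $\lambda$ and over pairs of monomials. The sum has bounded moments.

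By bilinearity, we obtain for all $u$ and all dyadic $\lambda$ simultaneously

$$\frac1C\int_0^1|\nabla u(x_s)|^2ds\le[u(x),u(x)]_1\le \frac{4M(u)^2}{\lambda}+K\lambda^{1/4}.$$

Optimizing over $\lambda$ bounds the integral by $KM(u)^{2/5}$. Now (7), applied to $|\nabla u(x)|^2$, gives

$$M(\nabla u)\le K\,M(u)^{1/25}.\tag{8}$$

By homogeneity, assume that $q(0)=0$ and that the largest coefficient of $q$ has modulus $1$. Write $e=e(\Theta\nabla q(x))$. On the stated event, (7) gives $M(\nabla q)\le Ke^{1/5}$.

Some derivative $\partial^\alpha q(0)$ with $1\le|\alpha|\le m$ has modulus at least $1$. Applying (8) to successive derivatives of $q$ gives $1\le Ke^\gamma$ with $\gamma=25^{1-|\alpha|}/5$. After enlarging $K$, this says $e\ge1/K$. Since $M(q)\le K$, the claim follows. ∎

**Theorem 7.** *Under (A1), (A2), (B1) and (B2),*

$$\sup_{t\le1}\big|\hat f_t-\big(f(N_t)-f(N_0)\big)\big|=O_P\Big(\delta^{\frac{m-1}{4(m+2)}}\log\frac1\delta\Big).$$

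*In particular, for every $\epsilon>0$ and sufficiently large $m$, the error is $O_P(n^{-1/4+\epsilon})$ if $\sigma=0$, and $O_P(n^{-1/8+\epsilon})$ if $\sigma>0$ is fixed.*

**Proof.** Localize to $\Omega_r$ as in Lemma 5. Put $\Theta=g'(N)\,a$ and $u_p=f-p\circ\tau$, so that $d[X,u_p(N)]=\Theta\nabla u_p(N)\,dt$.

Consider a window starting at $t_i$. By Lemma 5 and linearity, the criterion in Definition 3 differs from

$$J(p)=\sup_{t_i\le t\le t_i+\rho}\Big|\int_{t_i}^t\Theta_s\nabla u_p(N_s)\,ds\Big|_\infty$$

by at most $\Lambda\varepsilon_n$. Here $\varepsilon_n=O_P(\delta^{1/4})$ does not depend on the window or on the admissible $p$.

The rescaled processes $x_s=(N_{t_i+\rho s}-N_{t_i})/\sqrt\rho$ and $\Theta_{t_i+\rho s}$ satisfy the hypotheses of Lemma 6, with one constant for all windows. On $\Omega_r$, the lower bound on $\Theta^\top\Theta$ follows from (B1) and (B2). We again write $K$ for variables whose moments are bounded uniformly over the windows.

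Since $\tau$ is an immersion, $f$ is locally a smooth function of $\tau$. Let $p^*$ be the Taylor polynomial of degree $m$ of that function at $\tau(N_{t_i})$. By compactness, its coefficients can be bounded by a constant depending on $r$. So $p^*$ is admissible for large $n$.

The function $u_{p^*}$ vanishes to order $m+1$ at $N_{t_i}$, which gives $J(p^*)\le K\rho^{1+m/2}$. Consequently,

$$J(\hat p)\le2\Lambda\varepsilon_n+K\rho^{1+m/2}.$$

Let $q$ be the Taylor polynomial of degree $m$ at $0$ of $x\mapsto u_{\hat p}(N_{t_i}+\sqrt\rho\,x)$. Along the path, the remainder and its gradient are at most $K\Lambda\rho^{(m+1)/2}$. A change of variables gives

$$\sup_t\Big|\int_0^t\Theta_{t_i+\rho s}\nabla q(x_s)\,ds\Big|_\infty\le\rho^{-1/2}J(\hat p)+K\Lambda\rho^{(m+1)/2}.$$

Lemma 6 holds for all polynomials at once, so it applies to this random $q$. The oscillation of $u_{\hat p}(N)$ on the window is therefore at most

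$$K\Lambda\big(\rho^{-1/2}\varepsilon_n+\rho^{(m+1)/2}\big).$$

The sum of the variables $K$ over the $1/\rho$ windows is $O_P(1/\rho)$. So the oscillations add up to

$$O_P\big(\Lambda(\rho^{-3/2}\delta^{1/4}+\rho^{(m-1)/2})\big).$$

Replacing $\tau(N_{t_j})$ by $\hat\tau_j$, and rounding $t$ to the grid, adds $O_P(\Lambda\rho^{-1}h^{1/2-\epsilon})$. This is of smaller order for small $\epsilon$. Inserting $\rho\asymp\delta^{1/(2m+4)}$ completes the proof. ∎

Knowing the model cannot improve the limiting exponent.

**Proposition 8.** *Let $\Phi$ be any known smooth map with $f$ nonconstant, and let $(N,S)$ be a standard Brownian motion. There is $c>0$ such that, for all large $n$ and all $\sigma\in[0,1]$, every estimator $\hat\theta$ satisfies*

$$\mathbb P\big(|\hat\theta-f(N_{1/2})|>c\,\delta^{1/4}\big)\ge c .$$

**Proof.** Choose a unit vector $v$ and $\beta>0$ with $\mathbb P(|\partial_vf(N_{1/2})|>\beta)\ge\beta$. Cut off $\Phi$ outside a ball that contains the path of $N$ with probability at least $1-\beta/8$. We work in this modified model.

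Let $\eta$ be the tent function of height $1$ on $[\frac12-h,\frac12+h]$. Put $\epsilon=\kappa h^{1/2}$, with $\kappa>0$ to be chosen. We compare the laws of $(N,\tilde Z)$ and $(N+\epsilon\eta v,\tilde Z)$.

Given the first component, the data are Gaussian under both laws, with the same covariance. Their means differ by the samples of

$$H_t=\Phi(N_t)-\Phi(N_t-\epsilon\eta_tv).$$

Let $\bar H$ be a piecewise linear interpolation of $H$. The difference of means can be produced by shifting $S$ by $\bar H$ and the measurement errors by the remainder. By the chain rule and the data processing inequality,

$$2\,\mathrm{KL}\le\epsilon^2\int\dot\eta^2+E\int|\dot{\bar H}|^2+\sigma^{-2}\sum_jE|H_{j/n}-\bar H_{j/n}|^2 .$$

The first term equals $2\epsilon^2/h$. The process $H$ is supported on an interval of length $2h$. For $|t-s|\le\delta$, it satisfies $E|H_t-H_s|^2\le C\epsilon^2|t-s|$. There are two cases.

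- If $\sigma/\sqrt n\le2/n$, interpolate on the sampling grid. The last term is then absent, and the middle term is at most $C\epsilon^2nh\le C'\epsilon^2h/\delta$.
- Otherwise, interpolate on the grid of mesh $\delta$. The middle term is at most $C\epsilon^2h/\delta$. The last term is at most $C\sigma^{-2}nh\,\epsilon^2\delta\le C'\epsilon^2h/\delta$.

Since $h/\delta=1/h$, we have $\mathrm{KL}\le C''\kappa^2$ in both cases. By Pinsker's inequality, we can fix $\kappa$ so that the total variation distance is at most $\beta/8$.

Consider the events

$$\{|\hat\theta-f(N_{1/2})|\le\beta\epsilon/4\}\quad\text{and}\quad\{|\hat\theta-f(N_{1/2}+\epsilon v)|\le\beta\epsilon/4\}.$$

Their probabilities differ by at most $\beta/8$. For large $n$, they cannot both occur when $|\partial_vf(N_{1/2})|>\beta$, which has probability at least $7\beta/8$. So the first event has probability at most $1-3\beta/8$. Undoing the cutoff raises this bound to at most $1-\beta/4$. Since $\epsilon=\kappa\delta^{1/4}$, the claim follows. ∎

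## 3 Applications

### 3.1 Sigmoid Responses

The simulations of Schölkopf et al. use a scalar $N$ and sigmoid functions $f$ and $g$. With one sibling, their reconstruction becomes exact as $R$ shrinks to zero.

Now let $N$ be an Ornstein–Uhlenbeck process, so that $a$ is constant. Let $f$ and $g$ be bounded, monotone, analytic and nonconstant. By the Cauchy–Schwarz inequality, $\sqrt{|f'g'|}$ is integrable. It is not identically zero, so $f'g'$ is not constant, and (H) holds. Theorem 3 then recovers $Q-Q_0$ exactly from this one sibling. This remains true however large $R$ is, and even if $Q$ and $R$ contain the same sinusoid.

### 3.2 Exoplanet Light Curves

Suppose that the flux of each star is its brightness multiplied by a throughput that depends on the two pointing coordinates of the telescope. Taking logarithms gives (1) with $k=2$.

If the response belongs to $\mathcal C$ and its image is not a cylinder, four comparison stars suffice by Theorem 2. The strength of the jitter may vary in an unknown way. Transits and smooth stellar variability have finite variation, so they do not enter the covariations. They are preserved in full, even if a comparison star varies at the same frequency.

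These statements concern an idealized instrument, and we have not tested the method on data. In practice it requires two things.

(i) The jitter must be resolved by the cadence and must resemble a diffusion at that scale. Our results do not cover systematics that are independent from frame to frame.

(ii) The jitter must be large enough to explore the nonlinearity of the response. The constants in Theorem 7 deteriorate as the immersion $\tau$ degenerates.

## 4 Conclusion

We have shown that exact removal of systematic errors needs neither noiseless siblings nor infinitely many of them. For a jittering nonlinear instrument, the local covariances of a few measurements act as noise-free siblings. They remain so when time confounds the signals and the instrument.

Theorems 2 and 3 identify the instruments for which exact recovery is possible. In the nondegenerate case, not knowing the instrument costs an arbitrarily small amount in the error exponent. The optimal rates remain open when (B2) fails, in particular for one sibling and $k\ge2$.
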